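\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\phi}{\varphi}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\com}{{^-}}
\newcommand{\oli}[1]{\overline{#1}}
\newcommand{\SC}[1]{\mathrm{SC}_{\N}(#1)}
\newcommand{\CSP}[1]{\mathrm{CSP}(\{\N\};#1)}
\newcommand{\AEXP}{\mathrm{AEXP(poly)}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\SigP}{\mathrm{\Sigma^P_3}}
\newcommand{\PiP}{\mathrm{\Pi^P_2}}
\newcommand{\St}{\mathrm{Stage}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title{The Exact Complexity of Circuit Satisfiability around Skolem Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gla\ss er, Jonsson and Martin placed the satisfiability problem for circuits over sets of natural numbers with complement, union, intersection and multiplication in 3EXPSPACE. The known lower bound was PSPACE. We prove that the problem is complete for alternating exponential time with polynomially many alternations. In particular, it lies in EXPSPACE and is NEXP-hard. Hardness holds already for circuits with one unassigned input. The corresponding constraint satisfaction problem over singleton sets is complete for the same class. It becomes PSPACE-complete when addition replaces multiplication, and both versions become $\SigP$-complete when complement is removed.
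\end{abstract}

\section{Introduction}

A \emph{circuit over sets of natural numbers} has singleton sets at its inputs and combines them by complement, union, intersection, and element-wise addition or multiplication. The \emph{membership problem} asks whether the output contains a given number. In the \emph{satisfiability problem} some inputs are left unassigned, and one asks whether they can be chosen so that it does. If we ask instead that a system of equations between set-valued terms be satisfied, we obtain a functional \emph{constraint satisfaction problem} (CSP). The complexity of each problem depends on which operations are permitted.

Membership problems go back to Stockmeyer and Meyer \cite{SM73} and were studied systematically by McKenzie and Wagner \cite{MW07}. For the Boolean operations together with multiplication, membership is PSPACE-complete \cite{MW07}. Gla\ss er et al.\ \cite{GRTW10} asked whether satisfiability is decidable for these operations. Gla\ss er, Jonsson and Martin \cite{GJM15,GJM17} showed that it is, by translating circuits into Skolem Arithmetic, the first-order theory of multiplication. Their upper bound is 3EXPSPACE. They derived the same bound for six CSPs that have union and exactly one arithmetic operation, and raised the problem of narrowing the gaps to the lower bounds of $\PiP$ and PSPACE.

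We close all of these gaps. Our main result, Theorem~\ref{thm:main}, is that satisfiability of $\{\com,\cup,\cap,\times\}$-circuits is complete for $\AEXP$, the class of problems decidable in alternating exponential time with polynomially many alternations. Since
\[\mathrm{NEXP}\cup\mathrm{coNEXP}\subseteq\AEXP\subseteq\mathrm{EXPSPACE},\]
this lowers the space bound by two exponentials, and it shows unconditionally that the problem is not in NP. A single unassigned input suffices for hardness, whereas with none the problem is in PSPACE.

The upper bound rests on the fact that a circuit examines one number at a time. At a product gate a positive number is split into two factors, and these are never compared again. We show that, as a result, only exponentially many kinds of primes can be distinguished, and each kind can be counted only up to an exponential threshold. For the lower bound we store exponentially many bits in the exponents of one number, and we quantify over truth tables by passing to divisors. The unassigned input serves to address individual bits.

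Section~\ref{sec:main} contains these two arguments. Section~\ref{sec:csp} treats the CSPs with addition and those without complement. The results for CSPs are collected in Table~\ref{tab}.

\medskip
\noindent\textbf{Related work}. Equivalence of circuits is studied in \cite{GHRTW10}, emptiness in \cite{BBDGMT20}, CSPs whose variables range over finite sets in \cite{Dose16}, and circuits with division in \cite{Sacher25}. We know of no earlier improvement of either bound for the problem in our main result.

Several of our tools are borrowed. Counting the coordinates of each type up to a threshold is the classical approach to weak direct powers, due to Mostowski \cite{Mos52} and made quantitative by Ferrante and Rackoff \cite{FR79}. Our contribution there is a notion of type that suffices for circuits and has only singly exponentially many values. Replacing a vector by a small one that gives the same signs to all small linear forms is familiar from Frank and Tardos \cite{FT87}. The alternating evaluation of circuits, the term defining the primes, and the test for emptiness through multiplication by $0$ appear in \cite{MW07}. Simulating function quantifiers by shrinking an exponentially large set is modelled on the lower bounds for propositional team logic \cite{HKVV15}.

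\section{Preliminaries}

We write $\N=\{0,1,2,\ldots\}$ and $\N^+=\N\setminus\{0\}$. For $v\in\N^+$, the exponent of the prime $p$ in $v$ is $\nu_p(v)$, and $\rad(v)$ is the product of the primes dividing $v$. We apply $\nu_p$ to tuples componentwise. For $A,B\subseteq\N$ let $\oli{A}=\N\setminus A$, $A+B=\{a+b: a\in A, b\in B\}$ and $A\times B=\{ab: a\in A,b\in B\}$. Inside terms, a number stands for its singleton.

Let $\O\subseteq\{\com,\cup,\cap,+,\times\}$. An \emph{$\O$-circuit} is a finite acyclic directed multigraph with a designated output gate. Each input gate is either \emph{assigned} a constant from $\N$, written in binary, or \emph{unassigned}. Every other gate carries an operation from $\O$ and has the corresponding indegree. Once the unassigned inputs receive values $y$ from $\N$, each input gate computes the singleton of its value, and each other gate applies its operation. We denote the set at gate $g$ by $I(g)$ and the set at the output by $I(C(y))$.

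\begin{definition}
$\SC{\O}$ is the set of pairs $(C,b)$, with $C$ an $\O$-circuit and $b\in\N$, such that $b\in I(C(y))$ for some $y$. An instance of $\CSP{\O}$ is a finite system of equations between terms built from variables, binary constants and operations in $\O$. The question is whether the system has a solution in which every variable is a singleton.
\end{definition}

$\AEXP$ consists of the languages decided by alternating Turing machines in time $2^{n^{O(1)}}$ with $n^{O(1)}$ alternations. It is closed under complement. Hardness always refers to polynomial-time many-one reductions.

We need two known results. A \emph{second-order Boolean sentence} has the form $Q_1f_1\cdots Q_kf_k\,\psi$. Here $Q_j\in\{\exists,\forall\}$, each $f_j$ ranges over the Boolean functions of some arity, and $\psi$ is a quantified Boolean formula without free propositional variables whose atoms are variables and expressions $f_j(z_1,\ldots,z_m)$ with variables as arguments.

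\begin{theorem}[{\cite[Proposition 2.3 and Lemma 3.10]{HKLV16}; see also \cite{Lueck16}}]\label{thm:so}
Truth of second-order Boolean sentences is $\AEXP$-complete.
\end{theorem}

\begin{theorem}[{\cite[Theorem 17.1]{Sch86}}]\label{thm:ip}
If an integer system $Ay\le b$ in $n$ variables has an integer solution, then it has one with all entries at most $(n+1)\Delta$ in absolute value, where $\Delta$ is the largest absolute value of a subdeterminant of $(A\;b)$.
\end{theorem}

\section{Circuit Satisfiability with complement and multiplication}
\label{sec:main}

\subsection{Upper bounds}

Fix a circuit whose encoding has length $r$, and let $g_1,\ldots,g_n$ be all its input gates, assigned or not. There are at most $r$ gates, every constant is below $2^r$, and at most $r$ primes divide a non-zero constant. We begin with the exponents of a single prime.

A \emph{form} is a function $\ell(a)=c_0+c_1a_1+\cdots+c_na_n$ with integer coefficients. Its \emph{height} is $\max_i|c_i|$. Put $H=4^{r+1}$. For $a,a'\in\N^n$ write $a\equiv a'$ if every form of height at most $H$ has the same sign (negative, zero or positive) at $a$ as at $a'$. The forms $a_i-c$ show that
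\begin{equation}\label{eq:const}
a\equiv a' \text{ and } a_i\le H \quad\Longrightarrow\quad a'_i=a_i .
\end{equation}
For $0\le k\le r$, the \emph{$k$-type} of $(a,u)\in\N^n\times\N$ consists of the $\equiv$-class of $a$ and the signs of $u-\ell(a)$ for all forms $\ell$ of height at most $4^k$. Note that $u$ occurs only with coefficient $1$. The zero vector is alone in its class, and $(0,0)$ is alone in its $k$-type, which we call \emph{null}. Define
\begin{gather*}
W=(n+1)\,(n+1)!\,(H+1)^{n+1},\qquad U=H(nW+1),\\
K=(W+1)^n\bigl(2(2H+1)^{n+1}+1\bigr).
\end{gather*}
Then $W,U\le 2^{O(r^2)}$ and $K\le 2^{O(r^3)}$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item Every class contains a vector with entries at most $W$.
\item There are at most $K$ classes and, for each $k\le r$, at most $K$ $k$-types.
\item If the entries of $a$ are at most $W$, then $(a,u)$ and $(a,\min(u,U))$ have the same $r$-type.
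\end{enumerate}
\end{lemma}
\begin{proof}
A class is the set of integer solutions of a system $Ay\le b$ with entries at most $H+1$ in absolute value. The matrix $(A\;b)$ has $n+1$ columns, so its subdeterminants are at most $(n+1)!(H+1)^{n+1}$ in absolute value. Theorem~\ref{thm:ip} gives the first claim, and hence there are at most $(W+1)^n$ classes.

There are $F\le(2H+1)^{n+1}$ forms of height at most $4^k$. Their differences have height at most $H$, so their values are ordered in the same way throughout a class. A number $u$ has at most $2F+1$ possible positions relative to these values. This proves the second claim. For the third, every form of height at most $4^r$ takes a value below $U$ at $a$. \qed
\end{proof}

\begin{lemma}\label{lem:split}
Let $a\equiv a'$.
\begin{enumerate}
\item For all $k\le r$ and $u\in\N$ there is $u'\in\N$ such that $(a,u)$ and $(a',u')$ have the same $k$-type.
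\item Let $k<r$, let $(a,u)$ and $(a',u')$ have the same $(k+1)$-type, and let $u=u_1+u_2$ with $u_1,u_2\in\N$. Then $u'=u_1'+u_2'$ for some $u_1',u_2'\in\N$ such that $(a,u_j)$ and $(a',u'_j)$ have the same $k$-type for $j=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Over the integers, the sign conditions in the $k$-type of $(a,u)$ amount to finitely many non-strict lower and upper bounds on the last coordinate. Each bound is a form of height at most $4^k+1$. The condition for $\ell=0$ supplies a lower bound of $0$ or $1$. Let $\lambda$ be a lower bound that is largest at $a$, and let $\mu$ be an upper bound that is smallest at $a$. Put $\mu=\infty$ if there is no upper bound.

The difference of two bounds has height at most $2(4^k+1)\le4^{k+1}\le H$. Hence $\lambda$ and $\mu$ are extremal at $a'$ as well, and $\lambda(a')\le\mu(a')$. So the numbers $u'$ for which $(a',u')$ has the $k$-type of $(a,u)$ are exactly the integers in the non-empty interval $[\lambda(a'),\mu(a')]$. This proves the first claim.

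For the second, take such bounds $\lambda_j,\mu_j$ for $(a,u_j)$. Then
\[(\lambda_1+\lambda_2)(a)\le u\le(\mu_1+\mu_2)(a).\]
Each of these two sums is either $\infty$ or a form of height at most $4^{k+1}$. Therefore the same inequalities hold for $(a',u')$. They say that $u'$ lies in the sum of the non-empty integer intervals $[\lambda_1(a'),\mu_1(a')]$ and $[\lambda_2(a'),\mu_2(a')]$. \qed
\end{proof}

Next we consider all primes together. For $m,m'\in\N\cup\{\infty\}$ and $T\ge1$, write $m=_Tm'$ if $\min(m,T)=\min(m',T)$. This relation is preserved by addition.

\begin{lemma}\label{lem:colour}
Let $S,S'$ be finite sets with $|S|=_{cT}|S'|$, and let $S$ be coloured with at most $c$ colours. Then $S'$ can be coloured so that, for every colour, its numbers of occurrences in $S$ and in $S'$ are related by $=_T$.
\end{lemma}
\begin{proof}
If $|S|=|S'|$, copy the colouring. Otherwise both sets have at least $cT$ elements, and some colour $\gamma$ occurs at least $T$ times in $S$. Give each colour that occurs $m$ times in $S$ to $\min(m,T)$ elements of $S'$. This uses at most $cT$ elements. Give the colour $\gamma$ to the rest. \qed
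\end{proof}

Now suppose that the circuit is a $\{\com,\cup,\cap,\times\}$-circuit. Fix the set $Z\subseteq\{1,\ldots,n\}$ of inputs with value $0$. The other values are recorded in a tuple $x\in(\N^+)^n$. We call $x$ \emph{admissible} if it agrees with the non-zero constants and has the dummy entry $x_i=1$ for $i\in Z$. The sets $J_x(g)=I(g)\setminus\{0\}$ satisfy a recursion of their own: $J_x(g_i)$ is $\emptyset$ for $i\in Z$ and $\{x_i\}$ otherwise, complements are taken in $\N^+$, and $\cup,\cap,\times$ act as usual. For a product gate $g$ with predecessors $g',g''$ we have
\begin{equation}\label{eq:zero}
0\in I(g)\iff \bigl(0\in I(g')\wedge I(g'')\ne\emptyset\bigr)\vee\bigl(0\in I(g'')\wedge I(g')\ne\emptyset\bigr).
\end{equation}
So, given $Z$ and the set of gates with $J_x(g)\neq\emptyset$, we can find in polynomial time the gates with $0\in I(g)$.

The \emph{class of a prime $p$} in $x$ is the class of $\nu_p(x)$. For $v\in\N^+$, the \emph{$k$-type of $p$} in $(x,v)$ is that of $(\nu_p(x),\nu_p(v))$. All but finitely many primes have the null type. Put $T_k=K^{2k}$. We write $(x,v)\approx_k(x',v')$ if, for every $k$-type, the numbers of primes of that type in $(x,v)$ and in $(x',v')$ are related by $=_{T_k}$. The \emph{depth} of a gate is the largest number of arithmetic gates on a path ending in it.

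\begin{lemma}\label{lem:inv}
Let $g$ have depth at most $k\le r$, and let $(x,v)\approx_k(x',v')$. Then $v\in J_x(g)$ iff $v'\in J_{x'}(g)$.
\end{lemma}
\begin{proof}
We use induction on $g$, for all $k$ simultaneously. The equation $v=x_i$ holds iff $u-a_i$ has sign zero in the $k$-type of every prime. The same $k$-types occur on both sides, which settles the input gates. Boolean gates are immediate.

Let $g$ be a product gate, so that $k\ge1$ and its predecessors have depth at most $k-1$. Let $v=v_1v_2$. By symmetry and induction, it suffices to find a factorisation $v'=v_1'v_2'$ with $(x,v_j)\approx_{k-1}(x',v_j')$ for $j=1,2$.

Colour each prime by the pair of its $(k-1)$-types in $(x,v_1)$ and $(x,v_2)$. There are at most $K^2$ colours. For a non-null $k$-type $\tau$, let $S_\tau$ and $S'_\tau$ be the finite sets of primes of type $\tau$ in $(x,v)$ and $(x',v')$, respectively. Transfer the colouring from $S_\tau$ to $S'_\tau$ by Lemma~\ref{lem:colour}, with $c=K^2$ and $T=T_{k-1}$. Every $p'\in S'_\tau$ receives the colour of some $p\in S_\tau$. By Lemma~\ref{lem:split}(2), we can split $\nu_{p'}(v')$ into two summands that realise this colour. For primes of null type, split $0$ as $0+0$. These summands are the exponents of $v_1'$ and $v_2'$. Adding up the counts over all $\tau$ and all colours with a given $j$-th component shows that $(x,v_j)\approx_{k-1}(x',v'_j)$. \qed
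\end{proof}

Let $\Pi$ consist of the primes dividing a non-zero constant, together with as many of the smallest other primes as are needed to make $|\Pi|=r+K^2T_r+KT_r$. A positive number is \emph{small} if its prime factors lie in $\Pi$ and its exponents are at most $U$. A tuple $x$ is \emph{reduced} if its entries are small, all their exponents are at most $W$, and at most $r+K^2T_r$ primes divide $x_1\cdots x_n$.

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item For every admissible $x$ there is a reduced admissible $x'$ such that, for all gates $g$, $J_x(g)=\emptyset$ iff $J_{x'}(g)=\emptyset$.
\item If $x$ is reduced and $J_x(g)\ne\emptyset$, then $J_x(g)$ contains a small number.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) In each non-zero class keep the primes that divide a non-zero constant, and keep $KT_r$ further primes, or all of them if there are fewer. Delete all other prime factors from $x$. At most $r+K^2T_r$ primes remain. Replace the exponent vector of each by an equivalent vector with entries at most $W$. Finally, rename injectively the remaining primes that divide no non-zero constant, using primes of $\Pi$ that divide no non-zero constant. The result $x'$ is reduced, and it is admissible by (\ref{eq:const}). For each class, the numbers of primes in $x$ and $x'$ are related by $=_{KT_r}$.

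Given $v\in\N^+$, colour every prime by its $r$-type in $(x,v)$. Transfer this colouring to $x'$ class by class. For non-zero classes use Lemma~\ref{lem:colour} with $c=K$ and $T=T_r$. For the zero class use a bijection between the two infinite sets of primes. By Lemma~\ref{lem:split}(1), each prime can be given an exponent that realises its new colour, and almost all these exponents are $0$. They define a number $v'$ with $(x,v)\approx_r(x',v')$. The same argument leads from $x'$ to $x$, so the claim follows from Lemma~\ref{lem:inv}.

(2) Take $v\in J_x(g)$ and lower all exponents above $U$ to $U$. By Lemma~\ref{lem:count}(3), no $r$-type changes. Among the primes that divide $v$ but no $x_i$, keep $T_r$ of each $r$-type, or all if there are fewer, and delete the others from $v$. At most $KT_r$ such primes remain, so we can rename them to primes of $\Pi$ that divide no $x_i$. The result $v'$ is small and satisfies $(x,v)\approx_r(x,v')$. By Lemma~\ref{lem:inv}, $v'\in J_x(g)$. \qed
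\end{proof}

\begin{proposition}\label{prop:upper}
$\SC{\com,\cup,\cap,\times}\in\AEXP$.
\end{proposition}
\begin{proof}
Given $(C,b)$, intersect the output with the constant $b$, and apply the preceding notation to the new circuit. We must decide whether its output is non-empty for some assignment. Small numbers are stored as exponent vectors indexed by $\Pi$, which takes $2^{O(r^4)}$ bits.

Guess a set $Z$ consistent with the constants, a reduced admissible $x$, and a set $\mathcal{G}$ of gates, meant to be those with $J_x(g)\ne\emptyset$. Use (\ref{eq:zero}) to compute from $Z$ and $\mathcal{G}$ which gates contain $0$. Reject unless the output gate contains $0$ or lies in $\mathcal{G}$. Then choose a gate $g$ universally. If $g\in \mathcal{G}$, guess a small $v$ and verify $v\in J_x(g)$. Otherwise choose a small $v$ universally and verify $v\notin J_x(g)$. This is correct by Lemma~\ref{lem:small}.

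To verify $v\in J_x(g)$ at a product gate, guess a factorisation $v=v_1v_2$ and universally choose which factor to check. Both factors are again small. At a union or intersection gate, choose a predecessor existentially or universally, respectively. At a complement gate, switch to the dual procedure for non-membership. At an input gate, check the claim directly. Every computation path follows a path in the circuit, so the algorithm takes time $2^{O(r^4)}$ and makes $O(r)$ alternations. \qed
\end{proof}

\subsection{Lower bounds}

Fix a second-order Boolean sentence $\Psi=Q_1f_1\cdots Q_kf_k\,\psi$. By adding dummy quantifiers, and dummy arguments fixed to $0$, we may assume that $k$ is a power of two and that all $f_j$ have the same arity $m$. The concatenated truth tables of $f_1,\ldots,f_k$ form a word of length $M=k2^m$, with positions $0,\ldots,M-1$. Let $2^h=2M$, and identify an \emph{address} $s\in\{0,1\}^h$ with a pair $(i,b)$, where $0\le i<M$ is written in binary and $b\in\{0,1\}$.

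We first express $\Psi$ in an auxiliary logic. \emph{Divisor formulas} are given by
\[\phi::= z\mid R(z_1,\ldots,z_h)\mid\neg\phi\mid\phi\wedge\phi\mid\exists z\,\phi\mid\Diamond\phi,\]
where $z,z_1,\ldots,z_h$ are Boolean variables and the arguments of $R$ are distinct. Given a family $w=(w_s)_{s\in\{0,1\}^h}$ of natural numbers, a formula is evaluated at a number $d\in\N^+$ and a Boolean assignment $\alpha$. The atom $R(z_1,\ldots,z_h)$ holds if $w_s$ divides $d$, where $s=(\alpha(z_1),\ldots,\alpha(z_h))$. In particular, it fails if $w_s=0$. The formula $\Diamond\phi$ holds if $\phi$ holds at some divisor of $d$ under the same $\alpha$. The other constructs have their usual meaning, and $\Box$ abbreviates $\neg\Diamond\neg$.

Order and successor on binary numbers have Boolean formulas of polynomial size. By quantifying fresh variables, we may therefore use constants, repeated variables and successors as arguments, and quantify over $i<M$.

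For $0\le i\le M$, say that $d$ has \emph{stage} $i$ if exactly one of $w_{j,0},w_{j,1}$ divides $d$ for each $j<i$, and both do for each $j$ with $i\le j<M$. The \emph{word} of $d$ is then $b_0\cdots b_{i-1}$, where $w_{j,b_j}$ divides $d$. Since divisibility is transitive, we have the following.

\medskip
\noindent $(*)$ If $e$ divides $d$, $d$ has stage $i$, and $e$ has a stage $i'\ge i$, then the word of $d$ is a prefix of the word of $e$.
\medskip

\noindent Stages are defined by the formula
\[\St(i):=\forall j<M\;\bigl[\bigl(j<i\to(R(j,0)\leftrightarrow\neg R(j,1))\bigr)\wedge\bigl(j\ge i\to R(j,0)\wedge R(j,1)\bigr)\bigr].\]
The next formula says that the word of any divisor of stage below $M$ can be extended by either bit:
\[\Ext:=\Box\;\forall i<M\;\forall b\;\bigl[\St(i)\to\Diamond\bigl(\St(i+1)\wedge R(i,b)\bigr)\bigr].\]
Let $\Theta_k$ be $\psi$ with each $f_j(\vec z)$ replaced by $R((j-1)2^m+\vec z,\,1)$, where $\vec z$ is read as a binary number. For $j=k,\ldots,1$ put
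\[\Theta_{j-1}:=\begin{cases}\Diamond(\St(j2^m)\wedge\Theta_j)&\text{if }Q_j=\exists,\\ \Box(\St(j2^m)\to\Theta_j)&\text{if }Q_j=\forall.\end{cases}\]
Finally, let $\Phi:=\St(0)\wedge\Ext\wedge\Theta_0$. This formula has no free variables and is computable from $\Psi$ in polynomial time.

Call $w$ \emph{separated} if all $w_s$ are positive and for each address $t$ there is a prime $p_t$ with $\nu_{p_t}(w_t)>\nu_{p_t}(w_s)$ for all $s\ne t$. The first part of the next lemma makes no assumption on $w$, so our circuits will not have to test for separation.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item If $\Phi$ holds at some $d$ for some family $w$, then $\Psi$ is true.
\item If $\Psi$ is true and $w$ is separated, then $\Phi$ holds at $\prod_sw_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $d$ satisfies $\St(0)\wedge\Ext$. Let $e$ be a divisor of $d$ with stage $j2^m$, where $j<k$, and with word $u$. The words of the divisors of $e$ of stage $(j+1)2^m$ are exactly the words $uu'$ with $u'\in\{0,1\}^{2^m}$. Indeed, all of them have this form by $(*)$, and every $u'$ is obtained by $2^m$ applications of $\Ext$ and $(*)$.

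It follows by downward induction on $j$ that a divisor of $d$ of stage $j2^m$ satisfies $\Theta_j$ iff $Q_{j+1}f_{j+1}\cdots Q_kf_k\,\psi$ is true when $f_1,\ldots,f_j$ are read from its word. The base case $j=k$ holds because $R(i,1)$ returns bit $i$ of the word. For $j=0$ we find that $d$ satisfies $\Theta_0$ iff $\Psi$ is true. This proves the first claim.

For the second, $\prod_sw_s$ has stage $0$, so it remains to check $\Ext$. Let $e$ have stage $i<M$, let $b\in\{0,1\}$, and put $t=(i,1-b)$. Then $w_t$ divides $e$. Lower the exponent of $p_t$ in $e$ to $\nu_{p_t}(w_t)-1$, and call the result $e'$. Now $w_t$ does not divide $e'$. For $s\neq t$, separation implies that $w_s$ divides $e'$ iff it divides $e$. Thus $e'$ has stage $i+1$ and satisfies $R(i,b)$. \qed
\end{proof}

We now translate $\Phi$ into set operations. Rename its variables so that none is bound twice, and assign to them distinct primes $q_z$, taken from the beginning of the sequence of primes. Put $q=\prod_zq_z$. The terms
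\[\N=0\cup\oli{0}\qquad\text{and}\qquad D=\oli{\Bigl(\bigcup\nolimits_zq_z\Bigr)\times\N}\]
define the natural numbers and the positive numbers coprime to $q$. For $d\in D$ and an assignment $\alpha$ of all the variables, let $\code{d,\alpha}=d\prod_zq_z^{\alpha(z)}$.

A set $A\subseteq\N$ \emph{represents} $\phi$ for the family $w$ if the following holds for all $d\in D$ and all $\alpha$ that assign $1$ to every variable bound in $\phi$:
\[\code{d,\alpha}\in A\iff\phi\text{ holds at }d,\alpha.\]
Given sets $[R(z_1,\ldots,z_h)]$ for the atoms, define
\begin{align*}
[z]&=q_z\times\N, & [\neg\phi]&=\oli{[\phi]}, & [\phi\wedge\phi']&=[\phi]\cap[\phi'],\\
[\exists z\,\phi]&=(1\cup q_z)\times[\phi], & [\Diamond\phi]&=D\times[\phi], & E&=0\times\bigl([\Phi]\cap(q\times D)\bigr).
\end{align*}

\begin{lemma}\label{lem:trans}
Suppose that the sets $[R(z_1,\ldots,z_h)]$ represent their atoms for a common family $w$. Then $E=\{0\}$ if $\Phi$ holds at some $d\in D$, and $E=\emptyset$ otherwise.
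\end{lemma}
\begin{proof}
We show by induction that $[\phi]$ represents $\phi$ for every subformula of $\Phi$. Variables and Boolean connectives are clear. The divisors of $\code{d,\alpha}$ that lie in $D$ are the divisors $e$ of $d$, with cofactors $\code{d/e,\alpha}$. This settles $\Diamond\phi$. For $\exists z\,\phi$ we have $\alpha(z)=1$, so $\code{d,\alpha}\in(1\cup q_z)\times[\phi]$ iff $[\phi]$ contains $\code{d,\alpha[z\mapsto1]}$ or $\code{d,\alpha[z\mapsto0]}$. As $z$ is not bound in $\phi$, the induction hypothesis applies to both assignments.

Hence, for $d\in D$, we have $dq\in[\Phi]$ iff $\Phi$ holds at $d$. Multiplication by $0$ sends non-empty sets to $\{0\}$ and $\emptyset$ to $\emptyset$. \qed
\end{proof}

It remains to represent the atoms. We do this first by circuits with one unassigned input, and then by terms with several variables.

\begin{lemma}\label{lem:one}
One can construct in polynomial time $\{\com,\cup,\cap,\times\}$-circuits for the atoms $R(z_1,\ldots,z_h)$ of $\Phi$, sharing one unassigned input $x$, with the following properties. For every $x\in\N$ they represent the atoms for a common family $w$. For some $x$, this family is separated and contained in $D$.
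\end{lemma}
\begin{proof}
For $A\subseteq\N$ define the \emph{slice} $A_\alpha=\{d\in D:\code{d,\alpha}\in A\}$. Taking slices commutes with union and intersection. Moreover $(\oli A)_\alpha=D\setminus A_\alpha$, and $(B\times A)_\alpha=B\times A_\alpha$ for all $B\subseteq D$. If $\gamma$ is a Boolean combination of variables, then $([\gamma]\cap A')\cup(\oli{[\gamma]}\cap A)$ has slice $A'_\alpha$ if $\alpha$ satisfies $\gamma$, and slice $A_\alpha$ otherwise. In this way a circuit can replace $A$ by $A'$ \emph{under the condition} $\gamma$.

Let $X=x\cap D$ and $P=D\cap\oli{\oli1\times\oli1}$. The set $P$ consists of $1$ and the primes in $D$. Thus the $c$-fold product $P^c$ consists of the elements of $D$ with at most $c$ prime factors, counted with multiplicity. For $c$ a power of two, consider the operators
\[F_c(A)=X^c\times A,\qquad G_c(A)=\oli{P^c\times\oli A}.\]
By repeated squaring, each needs only $O(1+\log c)$ further gates. We claim that for $u\in D$,
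\begin{equation}\label{eq:rad}
A_\alpha=u\times D\quad\Longrightarrow\quad G_c(A)_\alpha=\bigl(u\cdot\rad(u)^c\bigr)\times D.
\end{equation}
A number $d\in D$ lies in $G_c(A)_\alpha$ iff $u$ divides $d/e$ for every divisor $e\in P^c$ of $d$. This certainly holds if $\nu_p(d)\ge\nu_p(u)+c$ for all primes $p$ dividing $u$. Conversely, for such a prime take $e=p^{\min(c,\nu_p(d))}$. We obtain $\max(\nu_p(d)-c,0)\ge\nu_p(u)\ge1$, and so $\nu_p(d)\ge\nu_p(u)+c$. This proves (\ref{eq:rad}). Both operators also preserve empty slices; for $G_c$ this is because $1\in P^c$.

Put $\omega_0=1$ and $\omega_i=2^{i-1}$ for $1\le i\le h$. For an address $s$, set $s_0=1$ and $\sigma(s)=\sum_{i=0}^h\omega_is_i$. Then $\sigma$ is a bijection from the addresses onto $\{1,\ldots,2^h\}$, and
\[\sum_{0\le i,j\le h}\omega_i\omega_j(1-s_is_j)=4^h-\sigma(s)^2.\]
The circuit for $R(z_1,\ldots,z_h)$ starts from the set $\N$ and proceeds as follows, with $z_0$ read as true.
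\begin{enumerate}
\item For $i=0,\ldots,h$, apply $F_{2\omega_i}$ under the condition $z_i$.
\item For all $0\le i,j\le h$, apply $G_{\omega_i\omega_j}$ under the condition $\neg(z_i\wedge z_j)$.
\end{enumerate}
Intermediate sets are shared, so the circuit has polynomial size.

If $x\notin D$, then $X=\emptyset$ and all slices are empty from the first application onwards. The circuit then represents its atom for the family $w_s=0$. Now let $x\in D$ and $s=(\alpha(z_1),\ldots,\alpha(z_h))$. After the first phase the slice at $\alpha$ is $x^{2\sigma(s)}\times D$. Since $\sigma(s)\ge1$, it follows from (\ref{eq:rad}) that the final slice is $w_s\times D$, where
\[w_s=x^{2\sigma(s)}\cdot\rad(x)^{4^h-\sigma(s)^2}.\]
So the circuit represents its atom for this family, which depends only on $x$.

Finally, choose distinct primes $p_t\in D$, one for each address, and let $x=\prod_tp_t^{\sigma(t)}$. Then all $w_s$ lie in $D$, and
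\[\nu_{p_t}(w_s)=2\sigma(s)\sigma(t)+4^h-\sigma(s)^2=4^h+\sigma(t)^2-\bigl(\sigma(s)-\sigma(t)\bigr)^2.\]
For fixed $t$ this is maximal only at $s=t$. Hence $w$ is separated. \qed
\end{proof}

\begin{lemma}\label{lem:terms}
Lemma~\ref{lem:one} also holds with terms in $2h$ shared variables in place of circuits with one unassigned input.
\end{lemma}
\begin{proof}
Use variables $x_{i,b}$ for $1\le i\le h$ and $b\in\{0,1\}$. For $R(z_1,\ldots,z_h)$ take the term
\[\prod_{i=1}^h\Bigl((x_{i,0}\cap D)\cup\bigl(q_{z_i}\times(x_{i,1}\cap D)\bigr)\Bigr)\;\times\;\oli{\Bigl(\bigcup\nolimits_{i=1}^hq_{z_i}\Bigr)\times\N}.\]
In a factorisation of $\code{d,\alpha}$ according to this term, only the $i$-th factor can contain the prime $q_{z_i}$. That factor must therefore be $x_{i,0}$ if $\alpha(z_i)=0$, and $q_{z_i}x_{i,1}$ if $\alpha(z_i)=1$. So the term contains $\code{d,\alpha}$ iff all $x_{i,\alpha(z_i)}$ lie in $D$ and their product divides $d$. The second condition implies the first. Thus the term represents its atom for $w_s=\prod_ix_{i,s_i}$.

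Choose distinct primes $p_t\in D$ and let $x_{i,b}=\prod_{t:\,t_i=b}p_t$. Then $\nu_{p_t}(w_s)$ is the number of positions in which $s$ and $t$ agree. So $w$ is separated and contained in $D$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
$\SC{\com,\cup,\cap,\times}$ and $\CSP{\com,\cup,\cap,\times}$ are $\AEXP$-complete. The first problem remains $\AEXP$-complete for circuits with exactly one unassigned input and target $b=0$.
\end{theorem}
\begin{proof}
The first problem is in $\AEXP$ by Proposition~\ref{prop:upper}. The second reduces to it as in \cite[Corollary 2]{GJM15}: if $S$ is the union of the symmetric differences of the two sides of all equations, then the equations hold iff $0\in\oli{0\times S}$.

For hardness, given $\Psi$, build a circuit for $E$ using Lemma~\ref{lem:one}. If $0\in E$ for some $x$, then $\Psi$ is true by Lemmas~\ref{lem:trans} and~\ref{lem:phi}(1). If $\Psi$ is true, choose $x$ so that $w$ is separated and contained in $D$. Then $\prod_sw_s\in D$, and $E=\{0\}$ by Lemmas~\ref{lem:phi}(2) and~\ref{lem:trans}. Hence $\Psi\mapsto(E,0)$ is a reduction from the problem of Theorem~\ref{thm:so}.

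If Lemma~\ref{lem:terms} is used instead, then $E$ is a term of polynomial size, because each rule of the translation uses each subformula once. By the same argument, the equation $E=0$ is solvable iff $\Psi$ is true. \qed
\end{proof}

The same classification follows for emptiness problems (cf.\ \cite{BBDGMT20}) with quantified inputs.

\begin{corollary}
For $\{\com,\cup,\cap,\times\}$-circuits, it is $\AEXP$-complete to decide whether the output is empty for some assignment, and also whether it is empty for all assignments. One unassigned input suffices for hardness.
\end{corollary}
\begin{proof}
We have $A=\emptyset$ iff $0\in\oli{0\times A}$, and $b\in A$ iff $b\cap\oli A=\emptyset$. So the first problem is equivalent to satisfiability. Likewise $A\ne\emptyset$ iff $0\in0\times A$, and $b\in A$ iff $b\cap A\ne\emptyset$. So the second is equivalent to the complement of satisfiability. None of these reductions adds an unassigned input. \qed
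\end{proof}

\section{Functional CSPs with addition or without complement}
\label{sec:csp}

An additive circuit behaves like a multiplicative one with a single prime, so Lemmas~\ref{lem:count} and~\ref{lem:split} apply to it directly.

\begin{theorem}\label{thm:plus}
$\CSP{\com,\cup,\cap,+}$ is $\PSPACE$-complete.
\end{theorem}
\begin{proof}
Hardness is \cite[Corollary 1]{GJM15}. For the upper bound, form a circuit for the union of the symmetric differences of the two sides of all equations. We must decide whether its output can be empty. Let $a\in\N^n$ list the values of all input gates, and write $I_a(g)$ for the set at $g$.

Suppose that $g$ has depth at most $k\le r$ and that $(a,u)$ and $(a',u')$ have the same $k$-type. Then $u\in I_a(g)$ iff $u'\in I_{a'}(g)$. This follows by induction on $g$, using the sign of $u-a_i$ at input gates and Lemma~\ref{lem:split}(2) at addition gates. By Lemma~\ref{lem:split}(1), emptiness of the output depends only on the class of $a$. By Lemma~\ref{lem:count}(1) and (\ref{eq:const}), a solvable instance therefore has a solution with entries at most $W$. By Lemma~\ref{lem:count}(3), for such $a$ the output is empty iff it contains no $u\le U$.

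These numbers have polynomial length, so we can try all $a$ and $u$ in polynomial space. Membership of $u$ is decided by a recursion of depth at most $r$ that tries all splittings at addition gates. \qed
\end{proof}

\begin{theorem}\label{thm:sigma}
$\CSP{\O}$ is $\SigP$-complete if $\O$ is one of $\{\cup,+\}$, $\{\cup,\cap,+\}$, $\{\cup,\times\}$ and $\{\cup,\cap,\times\}$.
\end{theorem}
\begin{proof}
We first show that solvable instances have solutions with descriptions of polynomial size. For addition this was done in the last proof. For multiplication, let $r$ be the length of the instance, and record the values of its $n$ variables and constants by $Z$ and $x$ as before. Write $x^c=\prod_ix_i^{c_i}$, and let $\Lambda$ be the set of $c\in\{-r,\ldots,r\}^n$ that are orthogonal to every $\nu_p(x)$. For $c,c'\in\{0,\ldots,r\}^n$ we have $x^c=x^{c'}$ iff $c-c'\in\Lambda$.

Assign to each subterm $t$ a set $L(t)\subseteq\{0,\ldots,r\}^n$. For the $i$-th input it is empty if $i\in Z$, and otherwise it consists of the $i$-th unit vector. Put $L(t\cup t')=L(t)\cup L(t')$, $L(t\times t')=L(t)+L(t')$, and
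\[L(t\cap t')=\{c\in L(t): c-c'\in\Lambda\text{ for some }c'\in L(t')\}.\]
By induction, the positive elements of $t$ are the numbers $x^c$ with $c\in L(t)$. Together with (\ref{eq:zero}), this shows that the truth of each equation depends only on $Z$ and $\Lambda$. Keep the primes dividing a non-zero constant and at most $n$ others, chosen so that their exponent vectors span the same rational space as all the $\nu_p(x)$. Delete the other primes, and replace each remaining vector by an equivalent one with entries at most $W$. This preserves $\Lambda$ and the constants. The resulting solution is described, up to renaming the extra primes, by the factorisations of the constants and a table of exponents of polynomial size.

In either case, guess such a description. Every element of the value of a subterm then has a description of polynomial size. Membership in a term is in NP: choose one branch at each union, evaluate the chosen part, and check that the two values at each of its intersections agree. Hence the equations can be checked in $\PiP$, and the CSP is in $\SigP$.

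For hardness we adapt the usual subset-sum encoding of clauses (cf.\ \cite{SM73}). Truth of $\exists V_1\forall V_2\exists V_3\,\chi$, with disjoint sets of Boolean variables $V_i$ and with $\chi$ in 3CNF, is $\SigP$-complete \cite{Sto76}. Take distinct primes $p_v$ for $v\in V_1\cup V_2$ and $q_j$ for the clauses. For a literal $l$, let $c_l$ be the product of the $q_j$ over the clauses containing $l$. With variables $x_v$ for $v\in V_1$, put
\begin{align*}
A&=\prod_jq_j^3\times\prod_{v\in V_1}x_v\times\prod_{v\in V_2}(1\cup p_v),\\
B&=\prod_{v\in V_1\cup V_2}(p_vc_v\cup c_{\neg v})\times\prod_{v\in V_3}(c_v\cup c_{\neg v})\times\prod_j(1\cup q_j\cup q_j^2).
\end{align*}
Impose $A\subseteq B$ and $x_v\subseteq1\cup p_v$ for all $v\in V_1$, where $t\subseteq t'$ stands for $t\cup t'=t'$. For an assignment $\alpha$ of $V_1\cup V_2$, the number $\prod_jq_j^3\prod_vp_v^{\alpha(v)}$ lies in $B$ iff $\alpha$ extends to a satisfying assignment of $\chi$. So the system is solvable iff the sentence is true.

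No exponent in an element of $A$ or $B$ exceeds $5$. For addition, enumerate the primes used as $\pi_0,\pi_1,\ldots$, replace each constant $\prod_i\pi_i^{e_i}$ by $\sum_ie_i6^i$, and replace $\times$ by $+$. No carries occur, so the same argument applies. \qed
\end{proof}

\begin{table}[hbt]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\O$ & Lower bound \cite{GJM15} & Upper bound \cite{GJM15} & Complete for & Theorem\\
\hline
$\com,\cup,\cap,\times$ & PSPACE & 3EXPSPACE & $\AEXP$ & \ref{thm:main}\\
$\com,\cup,\cap,+$ & PSPACE & 3EXPSPACE & PSPACE & \ref{thm:plus}\\
$\cup,\cap,\times$ & $\PiP$ & 3EXPSPACE & $\SigP$ & \ref{thm:sigma}\\
$\cup,\cap,+$ & $\PiP$ & 3EXPSPACE & $\SigP$ & \ref{thm:sigma}\\
$\cup,\times$ & $\PiP$ & 3EXPSPACE & $\SigP$ & \ref{thm:sigma}\\
$\cup,+$ & $\PiP$ & 3EXPSPACE & $\SigP$ & \ref{thm:sigma}\\
\hline
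\end{tabular}
\medskip
\caption{The complexity of $\CSP{\O}$. In the additive rows, the method of \cite{GJM15} also gives 2EXPSPACE if Presburger Arithmetic is used in place of Skolem Arithmetic.}
\label{tab}
\end{table}

\section{Final remarks}

Together with the NP-complete cases of \cite{GJM15}, our results give matching bounds for every row of Table~1 of that paper that has at most one arithmetic operation. With all Boolean operations present, membership is PSPACE-complete for addition and for multiplication alike, but the two CSPs differ in complexity unless $\PSPACE=\AEXP$. The reason is that one multiplicative unknown can bring in exponentially many distinguishable primes.

Our two hardness proofs use different kinds of repetition. Lemma~\ref{lem:one} has one variable but shares gates, while Lemma~\ref{lem:terms} shares no gates but has many variables, each occurring many times. We have not determined the complexity of $\CSP{\com,\cup,\cap,\times}$ for a fixed number of variables, nor that of satisfiability for formulas in which every unassigned input occurs once. The upper bound of Proposition~\ref{prop:upper} applies to both.

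\begin{thebibliography}{99}

\bibitem{BBDGMT20}
D. Barth, M. Beck, T. Dose, C. Gla\ss er, L. Michler, M. Technau.
Emptiness problems for integer circuits.
\emph{Theoret. Comput. Sci.} 824--825 (2020), 11--35.

\bibitem{Dose16}
T. Dose.
Complexity of constraint satisfaction problems over finite subsets of natural numbers.
ECCC Report TR16-031, 2016.

\bibitem{FR79}
J. Ferrante, C. W. Rackoff.
\emph{The Computational Complexity of Logical Theories}.
Lecture Notes in Mathematics 718, Springer, 1979.

\bibitem{FT87}
A. Frank, \'E. Tardos.
An application of simultaneous Diophantine approximation in combinatorial optimization.
\emph{Combinatorica} 7 (1987), 49--65.

\bibitem{GHRTW10}
C. Gla\ss er, K. Herr, C. Reitwie\ss ner, S. Travers, M. Waldherr.
Equivalence problems for circuits over sets of natural numbers.
\emph{Theory Comput. Syst.} 46 (2010), 80--103.

\bibitem{GJM15}
C. Gla\ss er, P. Jonsson, B. Martin.
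Constraint satisfaction problems around Skolem Arithmetic.
arXiv:1504.04181, 2015.

\bibitem{GJM17}
C. Gla\ss er, P. Jonsson, B. Martin.
Circuit satisfiability and constraint satisfaction around Skolem Arithmetic.
\emph{Theoret. Comput. Sci.} 703 (2017), 18--36.

\bibitem{GRTW10}
C. Gla\ss er, C. Reitwie\ss ner, S. Travers, M. Waldherr.
Satisfiability of algebraic circuits over sets of natural numbers.
\emph{Discrete Appl. Math.} 158 (2010), 1394--1403.

\bibitem{HKLV16}
M. Hannula, J. Kontinen, M. L\"uck, J. Virtema.
On quantified propositional logics and the exponential time hierarchy.
\emph{GandALF 2016}, EPTCS 226, 198--212. arXiv:1609.04097.

\bibitem{HKVV15}
M. Hannula, J. Kontinen, J. Virtema, H. Vollmer.
Complexity of propositional logics in team semantics.
arXiv:1504.06135.

\bibitem{Lueck16}
M. L\"uck.
Complete problems of propositional logic for the exponential hierarchy.
arXiv:1602.03050, 2016.

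\bibitem{MW07}
P. McKenzie, K. W. Wagner.
The complexity of membership problems for circuits over sets of natural numbers.
\emph{Comput. Complexity} 16 (2007), 211--244.

\bibitem{Mos52}
A. Mostowski.
On direct products of theories.
\emph{J. Symbolic Logic} 17 (1952), 1--31.

\bibitem{Sacher25}
S. C. Sacher.
Arithmetic circuits with division.
arXiv:2506.12246, 2025.

\bibitem{Sch86}
A. Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{Sto76}
L. J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoret. Comput. Sci.} 3 (1976), 1--22.

\bibitem{SM73}
L. J. Stockmeyer, A. R. Meyer.
Word problems requiring exponential time.
\emph{STOC 1973}, 1--9.

\end{thebibliography}

\end{document}
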